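# RESTORING CURVATURE TO THE TARGET-INTERPOLATION GAME CAN COST EXPONENTIAL COMMUNICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the personalized federated method `pFedGT`, users play a game in which each replaces the losses of the others by Taylor models, with every Hessian set to $\mu I$. We determine how far its uniqueness and linear convergence guarantees extend when curvature is put back. The number of users is fixed, the losses are $L$-smooth, and the regularization weight is $\rho>L$. First, let each user have its own fixed curvature matrix, acting on a fixed number of layers of growing width, with $d$ parameters in total. We identify a sharp threshold $L^\star$. For $L<L^\star$ the Nash equilibrium is unique, and reaching accuracy $\varepsilon$ takes $\Theta(d\log(1/\varepsilon))$ bits. For $L>L^\star$ every randomized protocol needs $2^{\Omega(d)}$ bits at a small constant accuracy, even when a bounded equilibrium is promised. The exponential regime is empty if and only if the regularized curvature matrices are all proportional. Second, with exact Hessians and at least three users, the exponential lower bound holds for every $\rho>L$. The interpolation problem that these games approximate needs only $O(d\log(1/\varepsilon))$ bits.

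## 1 INTRODUCTION

Personalized Federated Learning (PFL) gives each user a model that benefits from the data of the others. In *target interpolation*, each user minimizes a weighted average of its own loss and the global loss. Since no user can evaluate the global loss alone, Anonymous (n.d.) replaces each of its summands by a quadratic model centered at the current parameters of its owner. This creates a game. Under sufficient regularization, that paper proves that the game has a unique Nash equilibrium and that its algorithm, `pFedGT`, converges to it linearly.

The quadratic models use $\mu I$ in place of the Hessian, a choice that the paper attributes to model size and communication cost. The natural improvement is to use better curvature. A cheap version lets each user declare one curvature constant per layer, and the most faithful version uses the exact Hessian. In both, each user's own problem stays strongly convex.

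We show that these changes can make the equilibrium exponentially harder to find than the solution of the original problem. The lower bounds allow unlimited local computation, any number of rounds and arbitrary messages.

**Contributions**:

- For any fixed user-specific curvature matrices, we give a threshold $L^\star$ on the smoothness constant. When $L^\star<L<\rho$, the equilibria can form an arbitrary closed set, and constant accuracy costs $2^{\Theta(d)}$ bits as the layers widen (Theorem 2).
- We show that the threshold is exact. When $L<L^\star$, the equilibrium is unique and costs $\Theta(d\log(1/\varepsilon))$ bits (Theorem 1).
- We prove that $L^\star=\rho$ exactly when the regularized curvature matrices are proportional. For a common personalization weight and a scalar average curvature, we give the worst-case threshold in closed form (Theorem 3).
- For exact Hessians and at least three users, we prove a $2^{\Omega(d)}$ lower bound for every $\rho>L$. The regularized losses may therefore have condition number arbitrarily close to one (Theorem 4).

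## 2 Related Work

### 2.1 Personalized Federated Learning

The closest work is Anonymous (n.d.), whose Theorems 1 and 2 treat the common scalar curvature $\mu I$. Weighted combinations of local and global losses also appear in Mansour et al. (2020) and, with general weights, in Deng et al. (2023). Hanzely et al. (2020) prove round lower bounds for a personalized objective with an isotropic penalty. User-specific matrices appear in `FedCurv` (Shoham et al., 2019), which weights penalties around the other users' models by their diagonal Fisher matrices. Its objective has no gradient term, so our theorems do not apply to it directly.

For one smooth strongly convex objective, a fixed number of machines and a fixed condition number, $O(d\log(1/\varepsilon))$ bits suffice on a unit ball (Alistarh & Korhonen, 2021). Our lower bounds hold for this same class of losses.

### 2.2 Game-theoretic approaches and their complexity

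Convergence results for continuous games usually assume some form of monotonicity, following Rosen (1965). Communication lower bounds for equilibria were developed by Roughgarden & Weinstein (2016), Babichenko & Rubinstein (2017) and Göös & Rubinstein (2018). We reduce from the Brouwer lower bound of Ganor et al. (2021). Recently, Bernasconi et al. (2026) proved an exponential query bound for general min-max optimization. In these works the reduction designs the payoffs. Here the Taylor formula prescribes the interaction, and the reduction must succeed at every $L$ beyond the first failure of uniqueness. We know of no earlier threshold of this kind for federated games.

The proportionality criterion has an analogue in economics. Homothetic consumers with proportional endowments aggregate into one consumer (Eisenberg, 1961), whereas independent endowments can produce arbitrary excess demand (Mantel, 1976).

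Our lower bound combines a Lyapunov–Schmidt reduction with the extension theorem of Wells (1973). The matching upper bound adapts defensive forecasting (Vovk et al., 2005) and the polynomial approximation of parameter-dependent certificates (Bliman, 2004). Queries chosen by a topological argument also appear in Haslebacher et al. (2025).

## 3 Algorithm

### 3.1 Problem formulation

There are $m\ge2$ users with private losses $f_j$ and weights $\gamma_j\in(0,1)$. Regularized target interpolation asks user $i$ to solve

$$\min_{w_i}\ \gamma_if_i(w_i)+\frac{1-\gamma_i}{m}\sum_{j=1}^mf_j(w_i)+\frac\rho2\|w_i\|^2. \tag{1}$$

A model is a matrix in $\mathbb R^{k\times n}$, with $k$ layers of width $n$ and $d=kn$ parameters. We use the Frobenius inner product. User $j$ has a symmetric curvature matrix $M_j\in\mathbb R^{k\times k}$, acting by left multiplication, such that $B_j:=M_j+\rho I\succ0$. A diagonal $M_j$ assigns one constant to each layer. The losses need not separate across layers. In the game, user $i$ minimizes

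$$\boxed{\begin{aligned}G_i(w_i;w_{-i})={}&\gamma_if_i(w_i)+\frac\rho2\|w_i\|^2\\&+\frac{1-\gamma_i}m\sum_{j=1}^m\Big(f_j(w_j)+\langle\nabla f_j(w_j),w_i-w_j\rangle+\tfrac12\langle w_i-w_j,M_j(w_i-w_j)\rangle\Big).\end{aligned}} \tag{2}$$

The summand with $j=i$ is $f_i(w_i)$. Taking $M_j=\mu I$ gives the game of `pFedGT`. Replacing $M_j$ by $\nabla^2f_j(w_j)$ gives the *exact-Hessian game*.

A profile is an *$\varepsilon$-equilibrium* if $\|\nabla_{w_i}G_i\|\le\varepsilon$ for all $i$. Under Assumption 1 below, $G_i$ is smooth and strongly convex in $w_i$. Hence $\varepsilon=0$ gives the Nash equilibria, and the gain from a best deviation is of order $\|\nabla_{w_i}G_i\|^2$.

We call $(m,k,\rho,(\gamma_j),(M_j))$ the *design*. The design and $L$ are public and fixed. All constants, including $c$, $C$ and those in asymptotic notation, may depend on them. They never depend on $n$, $\varepsilon$ or the losses.

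### 3.2 Proposed algorithm

The game reduces to one equation in an aggregate variable $x\in\mathbb R^{k\times n}$. Put

$$\beta_j=\frac{1-\gamma_j}{\gamma_j},\qquad B=\frac1m\sum_jB_j,\qquad u_j(w)=\frac{f_j(w)+\frac\rho2\|w\|^2}{\beta_j}+\frac12\langle w,Bw\rangle .$$

On receiving $x$, user $j$ computes $w_j(x)=\arg\min_w\{u_j(w)-\langle x,w\rangle\}$. It returns $\nabla f_j(w_j(x))-M_jw_j(x)$, the matrix version of the `pFedGT` message. The server then knows

$$Z(x):=x+\frac1m\sum_j\big(\nabla f_j(w_j(x))-M_jw_j(x)\big). \tag{3}$$

Appendix A shows that the equilibria are the profiles $w(x)$ with $Z(x)=0$. It also shows that

$$Z(x)=\sum_jK_j\nabla\phi_j(x),\qquad K_j:=\frac{B_j+\beta_jB}m, \tag{4}$$

where $\phi_j$ is strongly convex and depends only on $f_j$ and the design. If the $K_j$ are proportional, solving $Z=0$ is a convex minimization problem. Otherwise $Z$ need not be monotone.

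Algorithm 1 covers the whole range $L<L^\star$. The maps $\nu,\Phi$ and the constants $R,T,\eta$ are constructed in Appendix B.1 without reference to the losses.

**Algorithm 1** Server

```
Input: accuracy ε, center x̄ = 0, a bound Δ on the norm of the zero of Z.
1: while Δ > cε do
2:     S ← 0
3:     for t = 1, ..., T do
4:         choose z_t with ‖z_t‖ ≤ R such that either Φ(z_t)ᵀS = 0,
           or ‖z_t‖ = R and Φ(z_t)ᵀS is a negative multiple of ν(z_t)
5:         broadcast x̄ + Δz_t and aggregate the replies into g_t,
           quantizing so that ‖g_t − Z(x̄ + Δz_t)/Δ‖ ≤ η
6:         S ← S + Φ(z_t)g_t
7:     end for
8:     x̄ ← x̄ + Δz_t for the t minimizing ‖g_t‖;   Δ ← Δ/2
9: end while
10: broadcast a point x within Δ of x̄; user i outputs w_i(x)
```

## 4 Analysis

We make two assumptions. The first is smoothness, with the condition $\rho>L$ that the `pFedGT` analysis also requires. The second fixes the scale and promises that a solution exists.

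**Assumption 1.** Each $\nabla f_j$ is $L$-Lipschitz, where $0<L<\rho$.

**Assumption 2.** We have $\|\nabla f_j(0)\|\le1$ for all $j$, and some equilibrium satisfies $\max_i\|w_i\|\le1$.

Consider interactive randomized protocols in which each user $i$ outputs $w_i$. Let $\mathsf{CC}(\varepsilon)$ be the least worst-case total number of bits needed to output an $\varepsilon$-equilibrium with probability at least $2/3$ on every instance satisfying both assumptions.

**Definition 1.** A value $L\in(0,\rho)$ is *singular* if, at width $n=k$, some quadratic losses satisfying Assumption 1 give game (2) more than one equilibrium. The threshold $L^\star\in[0,\rho]$ is the infimum of the singular values, or $\rho$ if there are none.

Thus $L^\star$ is defined by a matrix problem of fixed size. It nevertheless governs all smooth losses at all widths.

**Theorem 1.** Let Assumption 1 hold with $L<L^\star$. Then game (2) has exactly one equilibrium at every width. There is a constant $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$,

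$$\mathsf{CC}(\varepsilon)=\Theta\big(d\log(1/\varepsilon)\big).$$

Algorithm 1 attains this bound in $O(\log(1/\varepsilon))$ rounds.

**Theorem 2.** Let $L^\star<L<\rho$.

(a) Let $n=kp$. For every closed $\Sigma\subseteq\mathbb R^p$, including the empty set, there are losses satisfying Assumption 1 whose set of equilibria is bi-Lipschitz equivalent to $\Sigma$.

(b) There is a constant $\varepsilon_0>0$ such that, for every fixed $\varepsilon\in(0,\varepsilon_0]$,

$$\mathsf{CC}(\varepsilon)=2^{\Theta(d)}\qquad\text{as }n\to\infty.$$

The lower bound holds even if all but two of the losses are public quadratics.

**Theorem 3.** (a) We have $L^\star=\rho$ if and only if the matrices $M_j+\rho I$ are all proportional.

(b) Suppose that $\gamma_j=\gamma$ for all $j$, that $\frac1m\sum_jM_j=\mu I$, and that $\sigma^2:=\|\frac1m\sum_j(M_j-\mu I)^2\|_{\rm op}>0$. Then $L^\star\ge L_\sigma$, where $L_\sigma$ is the unique root in $(0,\rho)$ of

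$$\gamma^2(1-\gamma)^2\sigma^2L^2=(\rho^2-L^2)\big((\rho+(1-\gamma)\mu)^2-\gamma^2L^2\big). \tag{5}$$

Equality holds when $k=2$, half of the users have $M_j=\operatorname{diag}(\mu+\sigma,\mu-\sigma)$, and the other half have $M_j=\operatorname{diag}(\mu-\sigma,\mu+\sigma)$.

**Theorem 4.** Let $m\ge3$, and fix any $\gamma_j\in(0,1)$ and any $0<L<\rho$. In the exact-Hessian game with $C^\infty$ losses, there is a constant $\varepsilon_0>0$ such that $\mathsf{CC}(\varepsilon_0)=2^{\Omega(d)}$.

All four theorems are proved in Appendix B.

**Remark 1.** Each objective in (1) is $(\rho-L)$-strongly convex and $(\rho+L)$-smooth. So $m$ runs of quantized gradient descent solve (1) with $O(d\log(1/\varepsilon))$ bits (Alistarh & Korhonen, 2021). The exponential cost in Theorems 2 and 4 comes entirely from replacing (1) by a game.

**Remark 2.** Algorithm 1 tolerates partial participation, because the server can hold each query until every user has replied. In the setting of Theorem 3(b) with $L<L_\sigma$, a damped step $x\leftarrow x-hZ(x)$ already converges linearly, at an explicit rate that is independent of $m$, $k$ and $n$ (Appendix B.3).

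## 5 Example

We give a worked instance in place of experiments. Take two users, two layers, convex $1$-smooth losses, a common $\gamma$ and weight decay $\rho_0>0$. Let the curvature matrices be $\operatorname{diag}(\frac12\pm\sigma,\frac12\mp\sigma)$ with $0<\sigma\le\frac12$. Each is a valid Hessian for this class of losses.

Moving $\frac14\|w\|^2$ from every loss into the regularizer, and subtracting $\frac12I$ from every curvature matrix, leaves the game unchanged. It gives our setting with $L=\frac12$, $\rho=\rho_0+\frac12$ and $\mu=0$. By (5), the critical weight decay solves

$$(\rho_0+\rho_0^2)\Big(\rho_0+\rho_0^2+\frac{1-\gamma^2}4\Big)=\frac{\gamma^2(1-\gamma)^2\sigma^2}4.$$

Above the critical value the cost is $\Theta(d\log(1/\varepsilon))$, and below it the cost is $2^{\Theta(d)}$. For $\sigma=\frac12$ and the value $\gamma=0.8$ used in the `pFedGT` experiments, the critical value is about $0.015$. As $\sigma\to0$ it is asymptotic to $\gamma^2(1-\gamma)\sigma^2/(1+\gamma)$. Any disagreement between the two users therefore creates an exponential regime.

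## 6 Conclusion

For fixed curvature matrices, the guarantees of `pFedGT` extend up to $L^\star$. Beyond it, uniqueness fails and every protocol needs exponential communication. With exact Hessians and at least three users, no amount of regularization prevents the exponential cost.

These are worst-case results. The constants in Theorem 1 are not explicit in general, and computation is not charged. Theorem 4 places no bound on third derivatives. We leave open the communication cost at $L=L^\star$ and in the exact-Hessian game with two users.

## REFERENCES

Dan Alistarh and Janne H. Korhonen. Towards tight communication lower bounds for distributed optimisation. In *NeurIPS*, 2021.

Anonymous. A game-theoretic approach to personalized federated learning based on target interpolation. Manuscript under double-blind review, n.d.

Daniel Azagra, Erwan Le Gruyer, and Carlos Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *Journal of Functional Analysis*, 2018. arXiv:1706.02235.

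Yakov Babichenko and Aviad Rubinstein. Communication complexity of approximate Nash equilibria. In *STOC*, 2017.

Martino Bernasconi, Matteo Castiglioni, Andrea Celli, and Alexandros Hollender. Min-max optimization requires exponentially many queries. *arXiv:2605.13806*, 2026.

Pierre-Alexandre Bliman. An existence result for polynomial solutions of parameter-dependent LMIs. *Systems & Control Letters*, 2004.

Yuyang Deng, Mohammad Mahdi Kamani, Pouria Mahdavinia, and Mehrdad Mahdavi. Distributed personalized empirical risk minimization. In *NeurIPS*, 2023.

Edmund Eisenberg. Aggregation of utility functions. *Management Science*, 1961.

Anat Ganor, Karthik C. S., and Dömötör Pálvölgyi. On communication complexity of fixed point computation. *ACM Transactions on Economics and Computation*, 2021. arXiv:1909.10958.

Mika Göös and Aviad Rubinstein. Near-optimal communication lower bounds for approximate Nash equilibria. In *FOCS*, 2018.

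Filip Hanzely, Slavomír Hanzely, Samuel Horváth, and Peter Richtárik. Lower bounds and optimal algorithms for personalized federated learning. In *NeurIPS*, 2020.

Sebastian Haslebacher, Jonas Lill, Patrick Schnider, and Simon Weber. Query-efficient fixpoints of $\ell_p$-contractions. In *FOCS*, 2025.

Yishay Mansour, Mehryar Mohri, Jae Ro, and Ananda Theertha Suresh. Three approaches for personalization with applications to federated learning. *arXiv:2002.10619*, 2020.

Rolf Mantel. Homothetic preferences and community excess demand functions. *Journal of Economic Theory*, 1976.

J. B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica*, 1965.

Tim Roughgarden and Omri Weinstein. On the communication complexity of approximate fixed points. In *FOCS*, 2016.

Neta Shoham, Tomer Avidor, Aviv Keren, Nadav Israel, Daniel Benditkis, Liron Mor-Yosef, and Itai Zeitak. Overcoming forgetting in federated learning on non-IID data. *arXiv:1910.07796*, 2019.

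Vladimir Vovk, Ilia Nouretdinov, Akimichi Takemura, and Glenn Shafer. Defensive forecasting for linear protocols. In *ALT*, 2005.

John C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *Journal of Differential Geometry*, 1973.

# APPENDIX

Part A derives the aggregate equation. Part B states the external results that we use and proves the theorems.

## A DERIVATION OF THE AGGREGATE EQUATION (EQUATION (4))

A function $\phi$ has *curvature in $[Q,Q']$* if $\phi-\frac12\langle\cdot,Q\cdot\rangle$ and $\frac12\langle\cdot,Q'\cdot\rangle-\phi$ are convex. We use two standard facts. Curvature in $[-LI,LI]$ is equivalent to having an $L$-Lipschitz gradient. For $0\prec Q\preceq Q'$, convex conjugation is a bijection between functions with curvature in $[Q,Q']$ and those with curvature in $[Q'^{-1},Q^{-1}]$.

Define

$$\phi_j(x)=\tfrac12\langle x,B^{-1}x\rangle-u_j^*(x),\qquad P_j^\pm=P_j^\pm(L)=B^{-1}-\Big(B+\frac{\rho\pm L}{\beta_j}I\Big)^{-1}.$$

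Then $0\prec P_j^-\prec P_j^+$. As $L$ increases, $P_j^+$ strictly increases and $P_j^-$ strictly decreases. Moreover, $P_j^-\to0$ as $L\to\rho$.

**Lemma 1.**

(i) The map $f_j\mapsto\phi_j$ is a bijection from losses satisfying Assumption 1 to functions with curvature in $[P_j^-,P_j^+]$. Quadratics correspond to quadratics.

(ii) Equation (4) holds, and $w(x)$ is a $\|Z(x)\|$-equilibrium.

(iii) If $w$ is an $\varepsilon$-equilibrium, then each $x_i:=\nabla u_i(w_i)$, which user $i$ can compute alone, satisfies $\|Z(x_i)\|\le C\varepsilon$.

(iv) The map $x\mapsto w(x)$ is a bi-Lipschitz bijection from the zeros of $Z$ to the equilibria.

*Proof:* Assumption 1 says exactly that $u_j$ has curvature in $[B+\frac{\rho-L}{\beta_j}I,\,B+\frac{\rho+L}{\beta_j}I]$. Conjugation gives (i). It also shows that $w_j(\cdot)=\nabla u_j^*$ is bi-Lipschitz, with inverse $\nabla u_j$.

Write $w_j=w_j(x)$, so that $\nabla\phi_j(x)=B^{-1}x-w_j$. The equation $\nabla u_j(w_j)=x$ reads $\nabla f_j(w_j)+\rho w_j=\beta_jB\nabla\phi_j(x)$. Substituting this and $x=\frac1m\sum_jB_jB^{-1}x$ into (3) gives

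$$Z(x)=\frac1m\sum_j\big(B_j(B^{-1}x-w_j)+\beta_jB\nabla\phi_j(x)\big)=\sum_jK_j\nabla\phi_j(x).$$

For an arbitrary profile, let $X(w)=\frac1m\sum_j(M_jw_j-\nabla f_j(w_j))$. Differentiating (2) gives

$$\nabla_{w_i}G_i=(1-\gamma_i)\big(\nabla u_i(w_i)-X(w)\big). \tag{6}$$

At $w=w(x)$ this equals $(1-\gamma_i)Z(x)$, which proves (ii).

At an $\varepsilon$-equilibrium, (6) puts every $x_j$ within $C\varepsilon$ of $X(w)$. Since $w_j=w_j(x_j)$, we get $\|w-w(x_i)\|\le C\varepsilon$. As $X$ is Lipschitz, $\|Z(x_i)\|=\|x_i-X(w(x_i))\|\le C\varepsilon$. This is (iii). The case $\varepsilon=0$, together with (ii), gives (iv). ■

## B COMPLETE PROOF OF THE RESULTS

We rely on three known results.

**Proposition 1** (Ganor et al., 2021, Theorem 1.2, Euclidean case). There are absolute constants $\lambda,\varepsilon_1>0$ with the following property. Alice and Bob hold $\lambda$-Lipschitz maps $F_1$ and $F_2$, respectively, from $\mathbb R^r$ to its unit ball. Any bounded-error randomized protocol after which Alice knows $s$ with $\|F_2(F_1(s))-s\|\le\varepsilon_1$ uses $2^{\Omega(r)}$ bits.

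The published theorem concerns maps between cubes $[0,1]^{r_1}$ and $[0,1]^{r_2}$, with $r_2=O(r_1)$ and normalized Euclidean norms. To get our form, scale the cubes by $r_1^{-1/2}$ and $r_2^{-1/2}$, embed them in $\mathbb R^r$, and precompose each map with the projection onto its cube. Projecting a solution onto the first cube does not increase its error. After halving $\varepsilon_1$, Alice can send Bob a rounded solution in $O(r)$ bits.

**Proposition 2** (Wells, 1973; Azagra et al., 2018, Theorem 3.4). Let $E$ be a linear subspace of a Euclidean space, and let $\Gamma:E\to E^\perp$ be $\lambda$-Lipschitz. Then some function $\psi$ on the whole space has a $\lambda$-Lipschitz gradient and satisfies $\psi=0$ and $\nabla\psi=\Gamma$ on $E$.

The cited theorem extends any values $f$ and gradients $\Gamma$ that satisfy, for all $x,y\in E$,

$$f(y)\le f(x)+\tfrac12\langle\Gamma(x)+\Gamma(y),y-x\rangle+\tfrac\lambda4\|x-y\|^2-\tfrac1{4\lambda}\|\Gamma(x)-\Gamma(y)\|^2.$$

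In our case $f=0$ and the inner product vanishes, so this condition holds.

**Proposition 3** (consequence of Borsuk's theorem). Let $F$ and $\nu$ be continuous vector fields on the ball $\|z\|\le R$, with $\nu$ odd and nonzero on the boundary. Then either $F$ has a zero, or $F(z)$ is a negative multiple of $\nu(z)$ at some boundary point.

Indeed, if neither holds, the linear homotopy from $F$ to $\nu$ does not vanish on the boundary. By Borsuk's theorem $\nu$ has odd degree, so $F$ has a zero, a contradiction.

**Rescaling.** Replacing every $f_j$ by $a^2f_j(\cdot/a)$ preserves $L$. In both games it multiplies the equilibria, the gradients $\nabla_{w_i}G_i$ at corresponding profiles, and $\nabla f_j(0)$ by $a$. In a lower bound it therefore suffices to verify Assumption 2 with a constant in place of $1$.

Call self-adjoint operators $A_j$ on $\mathbb R^{k\times n}$ *admissible* if $P_j^-\preceq A_j\preceq P_j^+$. Define

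$$\mathcal S(v)=\Big\{\sum_jK_jA_jv:\ A_j\text{ admissible}\Big\},\qquad P_j=\frac{P_j^++P_j^-}2,\qquad D_j=\Big(\frac{P_j^+-P_j^-}2\Big)^{1/2}.$$

The set $\mathcal S(v)$ is compact and convex. By Lemma 1, $L$ is singular exactly when $0\in\mathcal S(v)$ for some nonzero $v\in\mathbb R^{k\times k}$.

**Lemma 2.** For all $x,v,y$, we have $Z(x+v)-Z(x)\in\mathcal S(v)$ and

$$\min_{g\in\mathcal S(v)}\langle y,g\rangle=\Lambda(y,v):=\sum_j\big(\langle K_jy,P_jv\rangle-\|D_jK_jy\|\,\|D_jv\|\big).$$

*Proof:* If $\phi$ has curvature in $[P_j^-,P_j^+]$, then $(\phi-\frac12\langle\cdot,P_j\cdot\rangle)\circ D_j^{-1}$ has a $1$-Lipschitz gradient. Hence

$$\nabla\phi(x+v)-\nabla\phi(x)=P_jv+D_j\xi\quad\text{with }\|\xi\|\le\|D_jv\|.$$

This applies to $\phi_j$ and to every quadratic with an admissible Hessian. Conversely, each such $\xi$ equals $OD_jv$ for a self-adjoint $O$ of norm at most one, namely a scaled reflection. The operator $P_j+D_jOD_j$ is then admissible. So $\mathcal S(v)$ consists exactly of the sums $\sum_jK_j(P_jv+D_j\xi_j)$ with $\|\xi_j\|\le\|D_jv\|$. Both claims follow. ■

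### B.1 Proof of Theorem 1

**Lemma 3.** Let $L<L^\star$. There is a homogeneous polynomial map $N$, of some degree $q$, from symmetric $k\times k$ matrices to $\mathbb R^{k\times k}$ with the following property. At every width and for all losses satisfying Assumption 1, the odd map $\nu(v)=N(vv^\top)v$ satisfies

$$\langle\nu(v),Z(x+v)-Z(x)\rangle\ge\|v\|^{2q+2}\quad\text{for all }x,v. \tag{7}$$

*Proof:* For $W\in\mathbb R^{k\times k}$, the quantity $\Lambda(Wv,v)$ depends on $v$ only through $Q=vv^\top$. It equals

$$\ell(W,Q)=\sum_j\Big(\operatorname{tr}(W^\top K_jP_jQ)-\sqrt{\operatorname{tr}(W^\top K_jD_j^2K_jWQ)\operatorname{tr}(D_j^2Q)}\Big).$$

This function is continuous, concave in $W$, positively homogeneous in each argument, and independent of $n$.

Let $\mathcal Q$ be the compact set of positive semidefinite matrices of trace one. Given $Q\in\mathcal Q$, put $v=Q^{1/2}$. Since $0\notin\mathcal S(v)$, separation gives $y$ with $\Lambda(y,v)>0$. Let $v^+$ be the pseudoinverse of $v$. Multiplying $y$ on the right by the projector $v^+v$ preserves the inner products in $\Lambda$ and does not increase the norms. Thus $\ell(yv^+,Q)>0$, and the same matrix $yv^+$ works in a neighborhood of $Q$.

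By concavity, a finite partition of unity combines these choices into a continuous map $N$ with $\ell(N(Q),Q)>0$ on $\mathcal Q$. By compactness and the Weierstrass theorem, we may take $N$ polynomial. Multiplying its monomials by powers of $\operatorname{tr}Q$ makes it homogeneous without changing it on $\mathcal Q$. Scale it so that $\ell(N(Q),Q)\ge1$ on $\mathcal Q$. Homogeneity and Lemma 2 now give (7). ■

*Existence and uniqueness.* We have $\|\nu(v)\|\le C_0\|v\|^{2q+1}$ for a constant $C_0$. With $c_0=1/C_0$, inequality (7) and equation (4) give

$$c_0\|v\|\le\|Z(x+v)-Z(x)\|\le C_1\|v\|. \tag{8}$$

So $Z$ has at most one zero. Also, $\langle\nu(x),Z(x)\rangle\ge\|x\|^{2q+1}(\|x\|-C_0\|Z(0)\|)$, which is positive on a large sphere. Proposition 3 with $F=Z$ therefore gives a zero $x^\star$.

*The map $\Phi$.* Let $\xi(z')=(1,z',z'z'^\top)$ and $\chi(z')=\xi(z')^{\otimes(q+1)}$. We have

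$$\langle\nu(z-z'),g\rangle=\big\langle N\big((z-z')(z-z')^\top\big),\ g(z-z')^\top\big\rangle.$$

Each entry of $(z-z')(z-z')^\top$ is the inner product of $\xi(z')$ with a vector that is polynomial in $z$ and has norm at most $C(1+\|z\|)^2$. The same holds for each entry of $g(z-z')^\top$, with a vector that is also linear in $g$ and has norm at most $C\|g\|(1+\|z\|)$. Expanding the finitely many monomials of $N$ yields linear maps $\Phi(z)$, continuous in $z$, such that

$$\langle\nu(z-z'),g\rangle=\langle\Phi(z)g,\chi(z')\rangle,\qquad\|\Phi(z)\|_{\rm op}\le C(1+\|z\|)^{2q+1}. \tag{9}$$

*One pass of the outer loop.* Suppose $\|x^\star-\bar x\|\le\Delta$. The map $\tilde Z(z)=Z(\bar x+\Delta z)/\Delta$ satisfies (7) and (8), and its zero $z^\star$ has norm at most one. Set

$$R=C_0(C_1+1),\qquad\delta=\frac{c_0}{4C_1},\qquad\eta=\min\Big\{1,\frac{c_0}8,\frac{c_0\delta}2\Big\}.$$

The point $z_t$ in line 4 exists by Proposition 3. If $\|z_t\|=R$, then (7) gives

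$$\langle\nu(z_t),g_t\rangle\ge R^{2q+1}\big(R-C_0(\|\tilde Z(0)\|+\eta)\big)\ge0.$$

In both cases of line 4, therefore, $\langle\Phi(z_t)g_t,S\rangle\le0$ before the update. The increments have bounded norm, so $\|S\|^2\le CT$ after $T$ steps.

Suppose that every $z_t$ is farther than $\delta$ from $z^\star$. Then (7), (9) and the choice of $\eta$ give

$$\frac T2\,\delta^{2q+2}\le\sum_t\langle\nu(z_t-z^\star),g_t\rangle=\langle S,\chi(z^\star)\rangle\le C\sqrt T.$$

Fix a constant $T$ for which this is false. Some $z_t$ is then within $\delta$ of $z^\star$, and so $\|g_t\|\le c_0/4+\eta$. The point selected in line 8 has $\|\tilde Z\|\le c_0/4+2\eta\le c_0/2$. By (8) it is within $1/2$ of $z^\star$, so the invariant holds with $\Delta/2$.

*Bits.* By Assumption 2, $x^\star=X(w^\star)$ is bounded, so the initial $\Delta$ is a constant. The first replies are bounded as well. Replies are Lipschitz in the query. Hence every vector to be sent is within $C\Delta$ of the one last decoded on its link, taking this to be zero at the start. For any constant $\eta'>0$, a ball of radius $C\Delta$ has an $\eta'\Delta$-net of size $2^{O(d)}$. Thus $O(d)$ bits per round give the precision in line 5. After $O(\log(1/\varepsilon))$ passes, (8) and Lemma 1(ii) give an $\varepsilon$-equilibrium.

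*Matching lower bound.* Take $f_1=\langle b,\cdot\rangle$ and all other losses zero. Then $Z(x)=Z_0(x)+K_1(\beta_1B+\rho I)^{-1}b$, where $Z_0$ is public and linear. By (8), Assumption 2 holds when $\|b\|\le c$. By Lemma 1(iii), user 2 recovers $b$ to within $C\varepsilon$ from its output. It can therefore identify a uniformly random member of a packing of size $(c'/\varepsilon)^d$ with probability $2/3$. Fano's inequality gives $\Omega(d\log(1/\varepsilon))$ bits. ■

### B.2 Proof of Theorem 2

Let $V=\mathbb R^{k\times k}$, viewed as a Euclidean space of column vectors. We first put one singular quadratic instance in general position. We then take many copies of it and place an arbitrary Lipschitz map on their joint kernel.

**Lemma 4.** Let $L^\star<L<\rho$. There are self-adjoint $A_j$ on $V$ with $P_j^-\prec A_j\prec P_j^+$, and unit vectors $e,y\in V$, such that $J=\sum_jK_jA_j$ satisfies $\ker J=\mathbb Re$ and $J^\top y=0$. Moreover, after renumbering the users, neither $K_1y$ nor $K_2y$ is parallel to $e$.

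*Proof:* Some $L'<L$ is singular. It provides operators $A_j$ with $J$ singular, and these satisfy the strict inequalities at $L$. Small perturbations preserve the inequalities.

If $\dim\ker J\ge2$, choose $z$ with $z\not\perp\ker J$ and $K_1z\notin\operatorname{range}J$. This only excludes two proper subspaces. Adding a small nonzero multiple of $zz^\top$ to $A_1$ replaces $\ker J$ by $\ker J\cap z^\perp$. Repeating this, we reach $\ker J=\mathbb Re$. Let $y$ be a unit vector with $J^\top y=0$.

Suppose $K_jy=t_je$ for every $j$. Since $0<\langle y,K_jy\rangle=t_j\langle y,e\rangle$, the $t_j$ are nonzero and share a sign. Then $0=\langle y,Je\rangle=\sum_jt_j\langle e,A_je\rangle\ne0$, a contradiction. So we may assume that $K_1y$ is not parallel to $e$.

Choose a unit vector $e'$ near $e$ that is parallel to neither $K_1y$ nor $K_2y$. Put $v=-K_1^{-1}Je'$, and note that $v\perp K_1y$. Let $z$ be the shortest vector with $z\perp K_1y$ and $\langle z,e'\rangle=1$. The self-adjoint operator

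$$U=vz^\top+zv^\top-\langle v,e'\rangle zz^\top$$

satisfies $Ue'=v$ and $UK_1y=0$. Hence $(J+K_1U)e'=0$ and $(J+K_1U)^\top y=0$.

As $e'\to e$, the vector $z$ stays bounded and $v\to0$, so $U\to0$. A small perturbation cannot lower the rank. Replacing $A_1$ by $A_1+U$ and $e$ by $e'$ finishes the proof. ■

For $n=kp$, identify $\mathbb R^{k\times n}$ with $V\otimes\mathbb R^p$, and let operators on $V$ act on the first factor. Every $x$ decomposes uniquely as $x=e\otimes s+x'$, with $s\in\mathbb R^p$ and $x'\in e^\perp\otimes\mathbb R^p$.

**Lemma 5.** Let $g_1,g_2:\mathbb R^p\to\mathbb R^p$ be $1$-Lipschitz with $g_1(s)\perp g_2(s)$ for all $s$, and put $g=g_1+g_2$. There are losses satisfying Assumption 1 such that

$$\|x'\|+\|g(s)\|\le C\|Z(x)\|\ \text{ for all }x,\qquad Z(e\otimes s)=0\ \text{ whenever }g(s)=0. \tag{10}$$

For $j=1,2$, the loss $f_j$ depends only on $g_j$. The other losses are fixed quadratics.

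*Proof:* For $j=1,2$, Lemma 4 lets us choose $a_j\in V$ with $a_j\perp e$ and $\langle y,K_ja_j\rangle=1$. Apply Proposition 2 on the subspace $e\otimes\mathbb R^p$. It gives $\psi_j$ with an $\|a_j\|$-Lipschitz gradient and

$$\nabla\psi_j(e\otimes s)=a_j\otimes g_j(s).$$

Put $\psi_j=0$ for $j>2$, and set $\phi_j(x)=\frac12\langle x,A_jx\rangle+\tau\psi_j(x)$. For a small constant $\tau>0$, each $\phi_j$ has curvature in $[P_j^-,P_j^+]$. By Lemma 1(i), it comes from a loss satisfying Assumption 1. Equation (4) becomes

$$Z(x)=Jx'+\tau\sum_{j=1,2}(K_ja_j)\otimes g_j(s)+\tau E(x),\qquad\|E(x)\|\le C\|x'\|. \tag{11}$$

Orthogonality gives $\|g_j(s)\|\le\|g(s)\|$, so the second claim of (10) follows.

In the next two estimates, $C$ does not depend on $\tau$. Applying $y^\top\otimes I$ to (11) removes $Jx'$ and turns the middle term into $\tau g(s)$. Therefore

$$\tau\|g(s)\|\le\|Z(x)\|+C\tau\|x'\|. \tag{12}$$

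Since $J$ is injective on $e^\perp$, equations (11) and (12) give

$$\|x'\|\le C\|Jx'\|\le C\big(\|Z(x)\|+\tau\|g(s)\|+\tau\|x'\|\big)\le C'\|Z(x)\|+C'\tau\|x'\|.$$

Fix $\tau\le1/(2C')$. Then $\|x'\|\le2C'\|Z(x)\|$, and (12) bounds $\|g(s)\|$. No constant depends on $p$, because tensoring with an identity preserves singular values. ■

*Proof of (a).* Let $g_2=0$, and let $g_1(s)$ be $\min\{1,\operatorname{dist}(s,\Sigma)\}$ times a fixed unit vector. By (10), the zero set of $Z$ is $e\otimes\Sigma$. Now apply Lemma 1(iv).

*Proof of (b).* First let $n=2kr$. Given $F_1,F_2$ as in Proposition 1, write $s=(s',s'')\in\mathbb R^r\times\mathbb R^r$ and apply Lemma 5 to

$$g_1(s)=\frac{(0,\ F_1(s')-s'')}{1+\lambda},\qquad g_2(s)=\frac{(F_2(s'')-s',\ 0)}{1+\lambda}.$$

By Brouwer's theorem, $g$ has a zero of norm at most $\sqrt2$. The vectors $w_j(0)=-\nabla\phi_j(0)$ are bounded and the maps $w_j(\cdot)$ are Lipschitz, so the corresponding equilibrium is bounded. Since $\nabla u_j(w_j(0))=0$, the vectors $\nabla f_j(0)=\beta_j\nabla u_j(0)$ are bounded too. Assumption 2 therefore holds after rescaling.

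Given a protocol for the game, Alice simulates user 1, and Bob simulates the server and all other users. From an $\varepsilon$-equilibrium, Lemma 1(iii) and (10) give Alice a point $s$ with $\|g(s)\|\le C\varepsilon$. Hence

$$\|F_2(F_1(s'))-s'\|\le\lambda\|F_1(s')-s''\|+\|F_2(s'')-s'\|\le C\varepsilon.$$

For small enough $\varepsilon_0$, Proposition 1 gives $2^{\Omega(r)}=2^{\Omega(d)}$ bits.

For general $n$, take $r=\lfloor n/(2k)\rfloor$ and add the quadratic $\frac12\langle\cdot,P_j\cdot\rangle$ in the unused columns to each $\phi_j$. Then $Z$ splits into the map above and a linear map, and the argument is unchanged.

For the upper bound, Assumption 2 places a zero of $Z$ in a ball of constant radius. The server evaluates $Z$ to precision $c\varepsilon$ on a $c\varepsilon$-net of that ball and announces the best point. By Lemma 1(ii), this gives an $\varepsilon$-equilibrium. For fixed $\varepsilon$ it uses $2^{O(d)}$ bits. ■

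### B.3 Proof of Theorem 3

*Proof of (a).* If the $B_j$ are proportional, then $K_j=t_jB$ with $t_j>0$. For admissible $A_j$, the operator $\sum_jK_jA_j=B\sum_jt_jA_j$ is invertible. So no $L<\rho$ is singular.

Now suppose that the $B_j$ are not all proportional. Then neither are the $K_j$. Indeed, $\sum_jK_j$ is a multiple of $B$, so proportional $K_j$ would make each $B_j=mK_j-\beta_jB$ a multiple of $B$. Say $K_1$ and $K_2$ are not proportional.

Choose $z\in\mathbb R^k$ such that $K_1^{-1}z$ and $K_2^{-1}z$ are linearly independent. Then choose $v$ with $\langle v,K_1^{-1}z\rangle=1$ and $\langle v,K_2^{-1}z\rangle=-1$. For small $t>0$, put

$$y_1=K_1^{-1}\Big(z-t\sum_{j\ge3}K_jv\Big),\qquad y_2=-K_2^{-1}z,\qquad y_j=tv\quad(j\ge3).$$

Then $\sum_jK_jy_j=0$, and $\langle v,y_j\rangle>0$ for all $j$. The matrices

$$A_j=\frac{y_jy_j^\top}{\langle v,y_j\rangle}+I-\frac{vv^\top}{\|v\|^2}$$

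are positive definite and satisfy $A_jv=y_j$. Hence $\sum_jK_jA_j$ is singular. Multiply all $A_j$ by one small positive number so that $A_j\preceq P_j^+(0)$. For $L$ close to $\rho$ we also have $P_j^-(L)\preceq A_j$. Such an $L$ is singular, so $L^\star<\rho$.

*Proof of (b).* Put $b=\rho+\mu>0$ and $\theta=\rho+(1-\gamma)\mu=\gamma\rho+(1-\gamma)b$. On $[0,\rho]$, the left side of (5) increases from zero and the right side decreases to zero. So $L_\sigma$ is well defined. We have

$$K_j=\frac b{\gamma m}\Big(I+\frac\gamma b(M_j-\mu I)\Big),\qquad P_j^\pm=p_\pm I,\qquad p_\pm=\frac\gamma b\cdot\frac{\rho\pm L}{\theta\pm\gamma L}.$$

Let $\omega=\sqrt{1+\gamma^2\sigma^2/b^2}$. Then $\sum_jK_j=\frac b\gamma I$, and the Cauchy–Schwarz inequality gives $\sum_j\|K_jv\|\le\frac{b\omega}\gamma\|v\|$. Consequently,

$$\Lambda(v,v)\ge\alpha\|v\|^2,\qquad\alpha:=\frac b{2\gamma}\big(p_++p_--\omega(p_+-p_-)\big).$$

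The number $\alpha$ has the same sign as $4p_+p_--\frac{\gamma^2\sigma^2}{b^2}(p_+-p_-)^2$. Direct computation gives

$$p_+p_-=\frac{\gamma^2}{b^2}\cdot\frac{\rho^2-L^2}{\theta^2-\gamma^2L^2},\qquad p_+-p_-=\frac{2\gamma(1-\gamma)L}{\theta^2-\gamma^2L^2}.$$

So $\alpha$ has the sign of the right side of (5) minus the left side. For $L<L_\sigma$ we get $\alpha>0$, and Lemma 2 shows that $L$ is not singular.

For the two-layer design, let $y=(1,1)^\top$. Then $\|K_jy\|=\frac{b\omega}{\gamma m}\|y\|$ for every $j$. Let $O_j$ be a reflection taking $K_jy$ to $-\frac{b\omega}{\gamma m}y$. The matrices $A_j=\frac{p_++p_-}2I+\frac{p_+-p_-}2O_j$ are admissible, and

$$\Big(\sum_jK_jA_j\Big)^{\!\top}y=\sum_jA_jK_jy=\alpha y.$$

At $L=L_\sigma$ this vanishes. Hence $L_\sigma$ is singular and $L^\star=L_\sigma$. ■

For Remark 2, let $L<L_\sigma$. By Lemma 2 and the bounds above, $Z$ is $\alpha$-strongly monotone and $\kappa$-Lipschitz with $\kappa=p_+b\omega/\gamma$. The step size $h=\alpha/\kappa^2$ then multiplies $\|x-x^\star\|^2$ by at most $1-\alpha^2/\kappa^2$ in each round.

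### B.4 Proof of Theorem 4

We place three users far apart. A small Hessian, multiplied by a large displacement, then moves the next user by a constant amount. Going around the three users evaluates $F_2\circ F_1$.

Write $w=(t,z)$, with $t\in\mathbb R^3$ and $z=(a,s)\in\mathbb R^r\times\mathbb R^r$, where $r=\lfloor(d-3)/2\rfloor$. The losses ignore any spare coordinate. Below, $R\ge1$ is a large number, and the constants do not depend on it until it is fixed.

*Step 1: three bounded functions.* Given $F_1,F_2$ as in Proposition 1, we construct functions $\psi_1,\psi_2,\psi_3$ of $z$ such that

$$\nabla\psi_1(0,s)=(F_1(s),0),\qquad\nabla\psi_2(a,0)=(0,F_2(a)),$$
$$\nabla_a\psi_3\equiv0,\qquad\nabla\psi_3(a,s)=(0,s)\ \text{ for }\|s\|\le1. \tag{13}$$

Fix a smooth $\zeta$ that equals $1$ on $[0,2]$ and $0$ on $[4,\infty)$. For $\psi_1$, apply Proposition 2 on the subspace $\{a=0\}$ and multiply the result by $\zeta(\|a\|^2)$. The extension and its gradient are bounded on $\{\|a\|\le2\}$, because $\|F_1\|\le1$. Construct $\psi_2$ in the same way with $a$ and $s$ exchanged. Let $\psi_3=\frac12\|s\|^2\zeta(\|s\|^2)$.

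The values, the gradients and the Lipschitz constants of the gradients are bounded independently of $r$. Convolve $\psi_j$ with a smooth probability density supported in the ball of radius $1/R$, and call the result $\tilde\psi_j$. It is $C^\infty$, obeys the same bounds, and satisfies $\|\nabla\tilde\psi_j-\nabla\psi_j\|\le C/R$.

*Step 2: the losses.* Let $\theta_i=(1-\gamma_i)/m$, and let $j^+$ be the successor of $j$ in the cycle $1\to2\to3\to1$. Set $t_i^0=R^2\mathbf e_i$ for $i\le3$ and $t_i^0=0$ for $i>3$, and put $w_i^0=(t_i^0,0)$. Choose public vectors $b_i\in\mathbb R^3$, with mean $\bar b$, such that

$$\gamma_ib_i+(1-\gamma_i)\bar b=\rho t_i^0\quad\text{for all }i.$$

This square system is solvable. Its homogeneous version gives $b_i=-\beta_i\bar b$, and averaging then forces $\bar b=0$.

Write $t^{(i)}$ for the $i$th coordinate of $t$. Define $f_j(w)=-\langle b_j,t\rangle+\pi_j(w)$, where $\pi_j=0$ for $j>3$ and

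$$\pi_j(w)=-\frac{\rho}{\theta_{j^+}R}\,\sin\!\Big(\frac{t^{(j^+)}}R\Big)\,\tilde\psi_j(z)\qquad(j\le3).$$

Both $\|\nabla\pi_j\|$ and $\|\nabla^2\pi_j\|_{\rm op}$ are at most $C/R$ everywhere. So Assumption 1 holds for large $R$.

*Step 3: the equilibrium equations.* Put $v_i=w_i-w_i^0$ and $|v|=\max_i\|v_i\|$. By the choice of the $b_i$,

$$\nabla_{w_i}G_i=\rho v_i+\gamma_i\nabla\pi_i(w_i)+\theta_i\sum_j\big(\nabla\pi_j(w_j)+\nabla^2\pi_j(w_j)(v_i-v_j)\big)+\theta_i\sum_j\nabla^2\pi_j(w_j)(w_i^0-w_j^0).$$

The second and third terms together have norm at most $C(1+|v|)/R$.

Consider the last sum. For $j\le3$, the function $\pi_j$ depends on $t$ only through $t^{(j^+)}$. That coordinate of $w_i^0-w_j^0$ is $R^2$ if $i=j^+$, and zero otherwise. So only the term with $i=j^+$ survives, and it equals

$$-\rho\,\nabla\big[\cos(t^{(i)}/R)\,\tilde\psi_j(z)\big]\quad\text{evaluated at }w_j.$$

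At $w_j$ we have $|t^{(i)}|\le|v|$. This vector is therefore within $C(1+|v|)/R$ of $-\rho\,(0,\nabla\psi_j(z_j))$. We obtain

$$\rho^{-1}\nabla_{w_i}G_i=v_i-(0,\nabla\psi_j(z_j))+E_i(v),\qquad\|E_i(v)\|\le\frac{C(1+|v|)}R, \tag{14}$$

for $i=j^+$. For $i>3$ the same formula holds without the middle term.

*Step 4: existence and decoding.* The gradients $\nabla\psi_j$ are bounded. For large $R$, equation (14) shows that the continuous map $v\mapsto(v_i-\rho^{-1}\nabla_{w_i}G_i)_i$ sends a set $\{|v|\le C\}$ into itself. Brouwer's theorem gives an exact equilibrium in that set.

Equation (14) also shows that every $\varepsilon$-equilibrium with $\varepsilon\le1$ has $|v|\le C$. With $\delta=\varepsilon+1/R$, it therefore satisfies $\|z_{j^+}-\nabla\psi_j(z_j)\|\le C\delta$ for $j=1,2,3$.

Write $z_1=(a_1,s_1)$. Apply this bound for $j=3,1,2,3$ in turn, using (13) and the Lipschitz continuity of the gradients. This gives

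$$a_1=O(\delta),\qquad z_2=(F_1(s_1),0)+O(\delta),$$
$$z_3=\big(0,F_2(F_1(s_1))\big)+O(\delta),\qquad s_1=F_2(F_1(s_1))+O(\delta).$$

Fix $R$ large and $\varepsilon$ small, independently of $r$, so that the last error is at most $\varepsilon_1$. The equilibrium and the vectors $\nabla f_j(0)$ have norm at most $CR^2$, so Assumption 2 holds after a constant rescaling.

Only $f_1$ depends on $F_1$, and only $f_2$ depends on $F_2$. Alice simulates user 1 and reads $s_1$ from its output, while Bob simulates everyone else. Proposition 1 gives $2^{\Omega(r)}=2^{\Omega(d)}$ bits. ■
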